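\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}

\title{Fast rates for multi-group learning with an optimization oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization oracle is shown to suffice for multi-group learning at the fast rates of single-group learning, up to logarithmic factors, for all group families and hypothesis classes of finite VC dimension.
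One classifier, computed from $n$ examples with $O(n^2)$ oracle calls, adapts on every group to the group's size, its best achievable error rate, and its noise margin.
Under group-realizability, a decision list is shown to attain the fast rate using only separate, weaker oracles for the groups and the hypotheses.
Up to logarithmic factors, either result solves an open problem of Ardeshir, Deng, Hsu, and Liu.
\end{abstract}

\section{Introduction}

In \emph{multi-group learning} \citep{rothblum2021}, one classifier is judged separately on each of many overlapping subpopulations.
The learner is given a family of groups $\G\subseteq2^{\X}$, a hypothesis class $\Hc\subseteq\{-1,1\}^{\X}$, and $n$ i.i.d.\ examples from a distribution $D$ on $\X\times\{-1,1\}$.
It should return a classifier $f$ such that, with high probability,
\begin{equation}
\err(f\mid g)\le\inf_{h\in\Hc}\err(h\mid g)+\epsilon
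\quad\text{for every $g\in\G$ of probability at least $\gamma$},
\label{eq:goal}
\end{equation}
where $\err(f\mid g):=\Pr[f(x)\ne y\mid x\in g]$.

Let $d$ be the sum of the VC dimensions of the groups and the hypotheses.
If computation is ignored, the sample sizes for~\eqref{eq:goal} look like those for a single group.
About $d/(\gamma\epsilon^2)$ examples always suffice.
About $d/(\gamma\epsilon)$ suffice under \emph{group-realizability}, where each group has a hypothesis that makes no errors on it, and also under a group-wise Massart noise condition \citep{tosh2022,ardeshir2026,sun2026}.
However, the algorithms behind these bounds either enumerate a cover of $\G$, whose size can be exponential in $d$, or solve a problem that is NP-hard even when optimizing over $\G$ and $\Hc$ is easy.

Much less is known for \emph{oracle-efficient} learners, which run in polynomial time and access the classes only through an optimization oracle.
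The best general bound is about $d/(\gamma^2\epsilon^2)$ \citep{okoroafor2026a}, and it does not improve when the noise is low.
\citet{ardeshir2026} asked whether an oracle-efficient learner can attain the fast rate under group-realizability.

In this work, we show that one oracle-efficient learner attains all of the rates above at once, up to logarithmic factors.
Its guarantee (Theorem~\ref{thm:main}) is that, for all $g\in\G$ and $h\in\Hc$ simultaneously,
\begin{equation}
\err(f\mid g)-\err(h\mid g)
\le\widetilde O\left(\sqrt{\frac{d\cdot\Pr[f(x)\ne h(x)\mid x\in g]}{n\Pr[x\in g]}}+\frac{d}{n\Pr[x\in g]}\right).
\label{eq:informal}
\end{equation}
No assumption is made on $D$.
In particular, a group on which the labels are clean gets the fast rate, however noisy the groups that overlap it may be.
When all groups are clean, we give a simpler learner (Theorem~\ref{thm:list}) that needs only to find a consistent hypothesis and to find a group containing the most points from a given list.

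The proof of~\eqref{eq:informal} has two parts.
The first is an analysis of follow-the-perturbed-leader on i.i.d.\ inputs in which the regret scales with the size of the sets played instead of with the horizon (Section~\ref{sec:online}).
This gives the right dependence on the size of each group.
The second is a reduction that calls the resulting learner $O(\log^2n)$ times on reweighted distributions, and thereby replaces the size of a group by the size of the part on which $f$ and $h$ disagree (Section~\ref{sec:sample}).

\subsection*{Relation to prior works}

\citet{blum2020} and \citet{tosh2022} reduce multi-group learning to prediction with sleeping experts \citep{freund1997}.
\citet{sun2026} combine this reduction with the second-order regret bound of \citet{gaillard2014} to get fast rates under a group-wise Bernstein condition.
Their results cover general losses, but their algorithm maintains a weight for every expert.
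\citet{ardeshir2026} obtain the group-realizable rate by empirical risk minimization (ERM) over the group-realizable concepts, and they show that this is NP-hard.
\citet{bergam2026} remove the dependence on $\G$ from that statistical bound at the cost of a logarithmic factor.

Among oracle-efficient methods, Prepend \citep{tosh2022,globus2022} needs about $1/\epsilon^3$ examples in general and $1/\epsilon^2$ under group-realizability.
The closest work to ours is that of \citet{okoroafor2026a}, which builds on the online game of \citet{deng2024} and achieves excess error $\widetilde O(\sqrt{d/n})/\Pr[x\in g]$ on group $g$.
It obtains the $1/\gamma$ dependence and the group-realizable rate only when the groups containing each input can be listed.
We use the same oracle and the same game, in which hypotheses vote on the inputs where their groups are awake.
Our way of combining several learning rates follows \citet{koolen2015}.

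Follow-the-perturbed-leader with Laplace noise is from \citet{kalai2005}.
\citet{buzaglo2026} showed that placing Gaussian noise on past i.i.d.\ inputs gives regret $\widetilde O(\sqrt{dT})$ in $T$ rounds, and \citet{okoroafor2026b} proved a high-probability version.
We know these two works through the account of \citet{okoroafor2026a}, and parts of our stability argument may overlap with theirs.
What we need, and prove in full, is a bound with $T$ replaced by the expected number of rounds in which the input falls in the set played.
The proof uses sample compression \citep{littlestone1986}, which \citet{wiener2015} applied to disagreement regions of version spaces.

\section{Setting}

We assume that $\X$ is countable, which avoids questions of measurability, and we identify sets with their indicator functions.
The marginal of $D$ on $\X$ is $P$.
Let $d_\G$ be the VC dimension of $\G$, let $d_{\G,\Hc}$ be the largest VC dimension of $\Hc$ restricted to a group, and put $d:=\max\{1,d_\G+d_{\G,\Hc}\}$.
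A randomized classifier $f$ is a pair of functions $f^{+},f^{-}\colon\X\to[0,1]$ with sum one, where $f^s(x)$ is the probability of predicting the label $s$ at $x$.
Probabilities involving $f(x)$ include this randomness.
We write $\dis(f,h\mid g):=\Pr[f(x)\ne h(x)\mid x\in g]$.

For each label $s\in\{-1,1\}$, define
\[
\A_s:=\bigl\{\{x\in g: h(x)=s\} : g\in\G,\ h\in\Hc\bigr\}\cup\{\emptyset\}.
\]
Let $\Sh(\A,k)$ be the largest number of traces of a family $\A$ on $k$ points.
Applying Sauer's lemma to $\G$, and then to $\Hc$ on the points inside a group, gives $\Sh(\A_s,k)\le2(k+1)^d$.

\begin{definition}
A \emph{pair oracle} receives a label $s$, points $x_1,\dots,x_k$, and real weights $w_1,\dots,w_k$.
It returns a pair $(g,h)\in\G\times\Hc$ maximizing $\sum_iw_i\one\{x_i\in g,\ h(x_i)=s\}$, with ties broken by any fixed measurable rule.
The returned functions can be evaluated at any point.
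\end{definition}

This is a special case of the oracle of \citet{okoroafor2026a}.
One call, followed by a comparison with zero, maximizes a weighted sum over $\A_s$.

Fix $n\ge3$ and $\delta\in(0,1)$, and abbreviate
\[
\ell:=\log n,\qquad L:=d\log n+\log(1/\delta).
\]
The letter $C$ denotes a sufficiently large absolute constant that may change from line to line.
We call an event \emph{likely} if, for any prescribed constant $c$, it has probability at least $1-\delta/n^c$ once the constants $C$ in its statement are large enough.
Thus we can take union bounds over polynomially many applications of such a statement.

We use two standard inequalities.
The first concerns an adapted sequence $X_1,\dots,X_T\in[-1,1]$, with $\E_t$ denoting expectation given the history before step $t$.
For fixed $\eta\in(0,1]$, with probability at least $1-\delta'$,
\begin{equation}
\Bigl|\sum_t(X_t-\E_tX_t)\Bigr|\le\eta\sum_t\E_tX_t^2+\frac{\log(2/\delta')}{\eta}.
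\label{eq:martingale}
\end{equation}
This follows from Markov's inequality and $e^z\le1+z+z^2$ for $|z|\le1$.
When $X_t\in[0,1]$, taking $\eta=1/2$ shows it is likely that each of $\sum_tX_t$ and $\sum_t\E_tX_t$ is at most twice the other plus $CL$.
The second is a consequence of the two relative deviation bounds of Vapnik and Chervonenkis.

\begin{lemma}[{see \citealp[Theorem 5.1]{boucheron2005}}]
\label{lem:vc}
Let $Q_m$ be the empirical distribution of $m$ i.i.d.\ draws from $Q$, and let $\mathcal F$ be a family of sets.
With probability at least $1-\delta'$, every $F\in\mathcal F$ satisfies
\[
\bigl|\sqrt{Q(F)}-\sqrt{Q_m(F)}\bigr|\le2\sqrt{\frac{\log(8\Sh(\mathcal F,2m)/\delta')}{m}}.
\]
\end{lemma}

\begin{lemma}
\label{lem:cover}
Suppose $\Sh(\A,k)\le2(k+1)^d$ for all $k$.
Fix a distribution $Q$ and $T\le n$.
There are a subfamily $\Cc\subseteq\A$ with $\log|\Cc|\le CL$ and a map $a\mapsto\bar a\in\Cc$ such that $Q(a\sd\bar a)\le CL/T$ for all $a\in\A$.
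If $u_1,\dots,u_T$ are then drawn i.i.d.\ from $Q$, it is likely that, for all $a\in\A$ and $m\le T$,
\[
\sum_{i\le T}(a\sd\bar a)(u_i)\le CL
\qquad\text{and}\qquad
\sum_{i\le m}a(u_i)\le2mQ(a)+CL.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:vc} to the symmetric differences of members of $\A$.
It shows that there are $T$ points such that any two members agreeing on them differ on $Q$-mass at most $CL/T$.
Let $\Cc$ contain one member for each trace on these points.
The displayed bounds follow from Lemma~\ref{lem:vc} for the new sample and $(z+z')^2\le2z^2+2z'^2$.
\end{proof}

The cover $\Cc$ appears only in the analysis.

\section{Sample complexity}
\label{sec:sample}

\begin{theorem}
\label{thm:main}
There is an algorithm that takes $n$ i.i.d.\ examples, makes $O(n^2)$ calls to a pair oracle, and returns a randomized classifier $f$ with the following guarantee.
For every distribution $D$, with probability at least $1-\delta$,
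\begin{equation}
\err(f\mid g)-\err(h\mid g)\le\eta\dis(f,h\mid g)+\frac{\alpha_g}{\eta},
\qquad
\alpha_g:=\frac{CL\log^{10}n}{nP(g)},
\label{eq:main}
\end{equation}
for all $g\in\G$ with $P(g)>0$, all $h\in\Hc$, and all $\eta\in(0,1]$.
Both training and evaluating $f$ take polynomially many arithmetic operations and evaluations of returned pairs.
\end{theorem}

Optimizing over $\eta$ bounds the right side of~\eqref{eq:main} by $2\sqrt{\alpha_g\dis(f,h\mid g)}+\alpha_g$, which is~\eqref{eq:informal}.
The algorithm does not need to know $d$, $\delta$, or any parameter of $D$.
The familiar rates follow by bounding the disagreement.

\begin{corollary}
\label{cor:rates}
On the event of Theorem~\ref{thm:main}, the following hold for every $g\in\G$ with $P(g)>0$.
\begin{enumerate}
\item With $\nu_g:=\inf_{h\in\Hc}\err(h\mid g)$, we have $\err(f\mid g)\le\nu_g+6\sqrt{\nu_g\alpha_g}+4\alpha_g$.
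\item Let $\mu(x):=\E[y\mid x]$.
If $h\in\Hc$ is a Bayes classifier on $g$, then for every $\beta\in(0,1]$,
\[
\err(f\mid g)-\err(h\mid g)\le\beta\Pr\bigl[|\mu(x)|<\beta\bigm|x\in g\bigr]+\frac{4\alpha_g}{\beta}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Delta:=\err(f\mid g)-\err(h\mid g)$.
Since $\dis(f,h\mid g)\le\Delta+2\err(h\mid g)$, inequality~\eqref{eq:main} gives $\Delta\le4\eta\err(h\mid g)+2\alpha_g/\eta$ for $\eta\le1/2$.
For the first claim, let $\err(h\mid g)$ approach $\nu_g$ and take $\eta=\min\{1/2,\sqrt{\alpha_g/(2\nu_g)}\}$.
In the second claim, $\Delta=\E[|\mu(x)|\one\{f(x)\ne h(x)\}\mid x\in g]$, so $\dis(f,h\mid g)\le\Delta/\beta+\Pr[|\mu(x)|<\beta\mid x\in g]$.
Now take $\eta=\beta/2$.
\end{proof}

If $\nu_g\le\nu$ for all groups, the first part shows that~\eqref{eq:goal} holds with sample size
\[
n=\widetilde O\left(\frac{d+\log(1/\delta)}{\gamma}\cdot\frac{\nu+\epsilon}{\epsilon^2}\right).
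\]
Ignoring logarithms, this improves the previous oracle-efficient bound by a factor of $1/\gamma$ in general, and by a factor of $1/(\gamma\epsilon)$ when $\nu=O(\epsilon)$.
The second part gives excess error $4\alpha_g/\beta$ on a group with Massart margin $\beta$.
It gives $O(\alpha_g^{(1+q)/(2+q)})$ under the Tsybakov condition $\Pr[|\mu(x)|<\beta\mid x\in g]=O(\beta^q)$.
For a worst-case class of dimension $d$, the rates in terms of $\nu$ and the Massart margin are optimal up to logarithms even when there is only one group \citep{devroye1995,massart2006}.

The proof of Theorem~\ref{thm:main} treats the two labels separately.
Predicting $s$ instead of $-s$ on an example $(x,y)$ changes the loss by $-sy$.
For functions $W,M\colon\X\to[0,\infty)$ and a number $B\ge0$, we write $W\preceq_s(M,B)$ if
\[
\E[-sy\,W(x)a(x)]\le\eta\,\E[M(x)a(x)]+B/\eta
\qquad\text{for all $a\in\A_{-s}$ and $\eta\in(0,1]$}.
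\]
In words, predicting $s$ with weight $W$ loses little against any pair that predicts $-s$, and the tolerance is set by $M$.
For a fixed $s$, these relations can be added and multiplied by nonnegative numbers.
We may also increase $M$ or $B$, and move a nonnegative additive constant from $M$ to $B$.
The next lemma is proved in Section~\ref{sec:online}.

\begin{lemma}[Splitting]
\label{lem:split}
Let $2\le T\le n$ and $\rho:=CL\ell^6/T$.
There is a procedure that receives a function $W\colon\X\to[0,1]$ and $T$ fresh examples, makes $O(T^2\ell)$ calls to a pair oracle, and returns nonnegative functions $W^+,W^-$ with $W^++W^-=W$.
It is likely that
\[
W^s\preceq_s(W,\rho)\qquad\text{for both labels $s$}.
\]
\end{lemma}

We want a classifier whose tolerance for the label $s$ is set by $f^s$ itself, but Lemma~\ref{lem:split} sets it by the whole weight that was split.
We therefore split the part labeled $s$ again and again.
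For a given set $a$, the two tolerances are comparable at any step where the weight of $a$ fails to halve.
Those steps depend on $a$, but a geometrically weighted average of the steps serves all sets at once.
The weight removed along the way is then treated in the same manner with the opposite label, and so on.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R:=\lceil\log_2n\rceil+1$ and $T:=\lfloor n/(R(R+1))\rfloor$.
We may assume $T\ge2$, since otherwise $\alpha_g\ge1$.
The algorithm performs $R(R+1)$ splits, each on its own $T$ examples.
We apply Lemma~\ref{lem:split} conditionally on the earlier splits, and work on the event of probability at least $1-\delta$ that all splits succeed.
Define weights $\omega_i:=2^{i-1}/(2^R-1)$ for $i=1,\dots,R$.
They sum to one, $\omega_{i+1}=2\omega_i$, and $\omega_1\le1/n\le\rho$.

\paragraph{Peeling one label.}
Given $W\colon\X\to[0,1]$ and a label $s$, set $W_0:=W$.
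For $i=1,\dots,R$, split $W_{i-1}$ and set $W_i:=W_{i-1}^s$.
Define
\[
\operatorname{Peel}(W,s):=K:=\sum_{i=1}^R\omega_iW_i,
\]
so that $0\le K\le W$.
We have $W_i\preceq_s(W_{i-1},\rho)$ and $\sum_i\omega_iW_{i-1}\le\omega_1+2K$.
Also, $W-W_i=\sum_{j<i}W_j^{-s}$ is a sum of at most $R$ terms, each satisfying $W_j^{-s}\preceq_{-s}(W,\rho)$.
Averaging with the weights $\omega_i$ gives
\begin{equation}
K\preceq_s(2K,2\rho)
\qquad\text{and}\qquad
W-K\preceq_{-s}(RW,R\rho).
\label{eq:peel}
\end{equation}

\paragraph{Alternating the labels.}
Let $s_j:=(-1)^j$ and $U_0:=1$.
For $j=0,\dots,R$, set
\[
K_j:=\operatorname{Peel}(U_j,s_j),\qquad U_{j+1}:=U_j-K_j.
\]
For $j=0,\dots,R+1$, define
\[
f_j^s:=\sum_{i<j:\ s_i=s}K_i+\one\{s_j=s\}\,U_j.
\]
Since $\sum_{i<j}K_i+U_j=1$, each $f_j$ is a randomized classifier.
The algorithm returns
\[
f:=\sum_{i=1}^R\omega_if_{i+1}.
\]
It makes $O(R^2T^2\ell)=O(n^2)$ oracle calls.

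\paragraph{Bounding the excess error.}
Let $j\ge2$.
By~\eqref{eq:peel}, $K_i\preceq_{s_i}(2K_i,2\rho)$ and $U_j\preceq_{s_j}(RU_{j-1},R\rho)$.
If $s_j=s$, then also $s_{j-2}=s$, and so $U_{j-1}\le U_{j-2}\le f_{j-2}^s$.
Hence, for both labels $s$,
\[
f_j^s\preceq_s\bigl(2f_j^s+Rf_{j-2}^s,\ (3R+2)\rho\bigr).
\]
Because $\omega_i=4\omega_{i-2}$ for $i\ge3$, we have
\[
\sum_{i=1}^R\omega_if_{i-1}^s\le\omega_1+\omega_2+4f^s\le3\rho+4f^s.
\]
Averaging over $j=i+1$ therefore gives $f^s\preceq_s(6Rf^s,8R\rho)$.

Now fix $g$ and $h$, and let $a_s:=\{x\in g:h(x)=s\}\in\A_s$.
Then
\begin{align*}
P(g)\bigl(\err(f\mid g)-\err(h\mid g)\bigr)&=\sum_s\E[-sy\,f^s(x)a_{-s}(x)],\\
P(g)\dis(f,h\mid g)&=\sum_s\E[f^s(x)a_{-s}(x)].
\end{align*}
Apply the relation for each $f^s$ with $\eta/(6R)$ in place of $\eta$.
The first quantity is at most $\eta$ times the second, plus $96R^2\rho/\eta$.
Finally, $R^2\rho=O(L\ell^{10}/n)$.
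\end{proof}

\section{Following the perturbed leader}
\label{sec:online}

Let $\A$ be a nonempty family of subsets of a countable set, with $\Sh(\A,k)\le2(k+1)^d$.
Consider a game with $T\le n$ rounds.
In round $t$, a point $u_t$ is drawn from an unknown distribution $Q$, independently of the history.
Then a gain $v_t\in[-1,1]$ is chosen, possibly depending on $u_t$ and on the history.

A \emph{leader for round $t$} is the set returned by an oracle that maximizes
\[
\sum_{i<t}(v_i+\xi_i)\,a(u_i)
\]
over $a\in\A$, where the $\xi_i$ are fresh independent variables with the Laplace density $e^{-|\xi|}/2$.
Let $p_t(u)$ be the probability, over $\xi$ alone, that the leader contains $u$.

\begin{theorem}
\label{thm:online}
It is likely that, for all $\eta\in(0,1]$,
\[
\max_{a\in\A}\sum_{t=1}^Tv_ta(u_t)-\sum_{t=1}^Tv_tp_t(u_t)
\le\eta\sum_{t=1}^Tp_t(u_t)+\frac{CL\ell^5}{\eta}.
\]
\end{theorem}

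Regret is incurred at points where the leader has a close competitor.
For fixed $u_1,\dots,u_m$ and $v\in[-1,1]^m$, let $V(a):=\sum_{i\le m}(v_i+\xi_i)a(u_i)$, and let $A$ be the returned maximizer.
Define
\begin{gather*}
\gap(u):=\min\{V(A)-V(a):a\in\A,\ a(u)\ne A(u)\},\\
\Gamma_r:=\{u:\gap(u)\le r\},\qquad N_r:=|\{i\le m:u_i\in\Gamma_r\}|,
\end{gather*}
where the minimum of the empty set is $\infty$.
We first show that few past points have a small gap.

\begin{lemma}
\label{lem:count}
For all $u_1,\dots,u_m$, all $v\in[-1,1]^m$, all $r\ge0$, and all $\lambda>0$,
\[
\E_\xi N_r\le e^r\left(\lambda\,\E_\xi\sum_{i\le m}A(u_i)+\frac{\log\Sh(\A,m)}{2\lambda}\right).
\]
\end{lemma}

\begin{proof}
Let $\sigma_i:=\sign(\xi_i)$.
Fix $i$ and condition on all $\xi_j$ with $j\ne i$.
Comparing the best set containing $u_i$ with the best set omitting it, we find a threshold $\tau\in[-\infty,\infty]$ such that, almost surely, $A(u_i)=\one\{\xi_i>\tau\}$ and $\gap(u_i)=|\xi_i-\tau|$.
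The Laplace distribution satisfies $\Pr[\xi_i\ge z]\le e^{-z}/2$ for every real $z$.
By symmetry,
\[
\Pr[\gap(u_i)\le r]\le\Pr[\xi_i\ge|\tau|-r]\le\tfrac12e^{r-|\tau|}=e^r\,\E[\sigma_i\one\{\xi_i>\tau\}].
\]
Summing over $i$ gives $\E N_r\le e^r\,\E\sum_i\sigma_iA(u_i)$.
For each fixed $a$, the inequality $\cosh(2\lambda)\le e^{2\lambda^2}$ gives $\E\exp(2\lambda\sum_i(\sigma_i-\lambda)a(u_i))\le1$.
Summing over traces and using Jensen's inequality, we get
\[
\E\max_{a\in\A}\sum_i(\sigma_i-\lambda)a(u_i)\le\frac{\log\Sh(\A,m)}{2\lambda},
\]
and the claim follows.
\end{proof}

Next we pass from past points to a fresh point.
Uniform convergence does not apply directly, because $\Gamma_r$ is a union of arbitrarily many sets $a\sd A$.
Instead, we use the fact that at a constant fraction of the past points, the noise rewards disagreeing with the leader.

\begin{lemma}
\label{lem:fresh}
Fix $1\le m\le T$, and draw $u_1,\dots,u_m\sim Q$ and $\xi_1,\dots,\xi_m$ independently.
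It is likely that, for all $v\in[-1,1]^m$ and all integers $0\le r\le n$,
\[
Q(\Gamma_r)\le\frac{C\ell\,(N_{r+2}+L)}{m}.
\]
\end{lemma}

\begin{proof}
Let $\Cc$ be the cover from Lemma~\ref{lem:cover}.
A \emph{description of size $k$} consists of a set $I\subseteq\{1,\dots,m\}$ with $|I|=k\le m/2$, a set $c\in\Cc$, bits $(b_i)_{i\in I}$, multiples $(\hat v_i)_{i\in I}$ of $1/m$ in $[-1,1]$, and an integer $0\le r\le n$.
There are at most $\exp(C(k\ell+L))$ descriptions of size $k$.

Fix a description.
Call an index $i\notin I$ \emph{favorable} if $\xi_i(1-2c(u_i))\ge1$, and let $J$ be the set of favorable indices.
Call $a\in\A$ \emph{admissible} if
\[
\sum_{i\in I}(\hat v_i+\xi_i)(a(u_i)-b_i)\ge-r-1
\qquad\text{and}\qquad
a(u_i)=c(u_i)\ \text{ for all }i\notin I\cup J.
\]
Let $Z$ be the union of $a\sd c$ over all admissible $a$.

By symmetry of the noise, each $i\notin I$ is favorable independently with probability $1/(2e)$, and $J$ is independent of the points and of $(\xi_i)_{i\in I}$.
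Condition on $J$, on $(u_i)_{i\notin J}$, and on $(\xi_i)_{i\in I}$.
Then $Z$ is fixed, while the points $(u_i)_{i\in J}$ are still i.i.d.\ from $Q$.
So for $\theta\in(0,1)$,
\[
\Pr\bigl[Q(Z)>\theta\text{ and }u_i\notin Z\text{ for all }i\in J\bigr]
\le\E(1-\theta)^{|J|}=\Bigl(1-\frac{\theta}{2e}\Bigr)^{m-k}\le e^{-\theta m/(4e)}.
\]
By a union bound, it is likely that every description, of every size $k$, satisfies
\begin{equation}
u_i\notin Z\text{ for all }i\in J
\quad\Longrightarrow\quad
Q(Z)\le C(k\ell+L)/m.
\label{eq:description}
\end{equation}
Assume this event and the event of Lemma~\ref{lem:cover}.

Now fix any $v$ and $r$.
Choose $c:=\bar A$ and $I:=\{i:u_i\in\Gamma_{r+2}\cup(A\sd c)\}$, so that $k=|I|\le N_{r+2}+CL$.
If $k>m/2$, the claimed bound exceeds one and there is nothing to prove.
Otherwise, complete the description by taking $b_i:=A(u_i)$ and rounding $v_i$ to $\hat v_i$.
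Rounding changes the sum in the definition of admissibility by at most $k/m\le1$.
By~\eqref{eq:description}, it suffices to check two facts.

First, $\Gamma_r\subseteq Z$.
Indeed, suppose $V(a)\ge V(A)-r$.
Then $a\sd A\subseteq\Gamma_r\subseteq\Gamma_{r+2}$, so $a$, $A$, and $c$ agree at every $u_i$ with $i\notin I$.
Thus only indices in $I$ contribute to $V(a)-V(A)$, and $a$ is admissible.
The same holds for $A$ itself, so $a\sd A\subseteq(a\sd c)\cup(A\sd c)\subseteq Z$.

Second, no favorable index $j$ has $u_j\in Z$.
Suppose otherwise, and take an admissible $a$ with $a(u_j)\ne c(u_j)=A(u_j)$.
The indices in $I$ contribute at least $-r-2$ to $V(a)-V(A)$.
Any other index $i$ with $a(u_i)\ne A(u_i)$ is favorable, and contributes $(v_i+\xi_i)(1-2c(u_i))\ge0$.
Hence $\gap(u_j)\le r+2$.
This puts $j$ in $I$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Define
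\[
\Phi_t:=\E_\xi\max_{a\in\A}\sum_{i\le t}(v_i+\xi_i)a(u_i),
\]
with the points and gains held fixed.
Then $\Phi_0=0$, and $\Phi_T\ge\max_a\sum_tv_ta(u_t)$ by Jensen's inequality.
In round $t$, use the notation above with $m=t-1$, and put $\kappa_t(u):=\E_\xi e^{-\gap(u)}\in[0,1]$.
For every real $w$,
\[
\max_a\{V(a)+wa(u_t)\}\le V(A)+wA(u_t)+(|w|-\gap(u_t))_+.
\]
Take $w=v_t+\xi_t$.
The variable $\xi_t$ is centered and independent of $A$ and $\gap(u_t)$, and $\E(1+|\xi_t|-z)_+\le e^{1-z}$ for all $z\ge0$.
Therefore $\Phi_t-\Phi_{t-1}\le v_tp_t(u_t)+e\kappa_t(u_t)$.
It follows that the left side of the theorem is at most $e\sum_t\kappa_t(u_t)$.

Write $Q\kappa_t$ and $Qp_t$ for means under $Q$.
By Lemma~\ref{lem:fresh} and Markov's inequality, it is likely that the points have the following property: for every $m$, the conclusion of that lemma fails with probability at most $1/n$ over $\xi$.
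Assume this event and the event of Lemma~\ref{lem:cover}.
Lemma~\ref{lem:fresh} holds for all $v$ at once, so it applies to adaptively chosen gains.
We have
\[
e^{-\gap(u)}\le\frac1n+\sum_{r=1}^{\lceil\ell\rceil}e^{1-r}\one\{u\in\Gamma_r\}.
\]
So for $t\ge2$ and every $\lambda\in(0,1]$, Lemmas~\ref{lem:fresh}, \ref{lem:count}, and~\ref{lem:cover} give, in that order,
\begin{align*}
Q\kappa_t
&\le\frac2n+\frac{C\ell}{m}\sum_{r=1}^{\lceil\ell\rceil}e^{1-r}\bigl(\E_\xi N_{r+2}+L\bigr)\\
&\le\frac{C\ell^2}{m}\Bigl(\lambda\,\E_\xi\sum_{i\le m}A(u_i)+\frac L\lambda\Bigr)
\le C\ell^2\Bigl(\lambda\,Qp_t+\frac{L}{\lambda(t-1)}\Bigr).
\end{align*}
The functions $\kappa_t$ and $p_t$ are determined before $u_t$ is drawn.
By~\eqref{eq:martingale}, it is likely that $\sum_t\kappa_t(u_t)\le2\sum_tQ\kappa_t+CL$ and $\sum_tQp_t\le2\sum_tp_t(u_t)+CL$.
Using $\kappa_1\le1$ and summing the harmonic series, we obtain
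\[
e\sum_t\kappa_t(u_t)\le C_0\ell^2\lambda\sum_tp_t(u_t)+\frac{C_0L\ell^3}{\lambda}
\]
for an absolute constant $C_0\ge1$.
Take $\lambda=\eta/(C_0\ell^2)$.
\end{proof}

To split a weight function, we let the leaders for the two labels vote.
We charge each leader a small fee for every point it contains, which pays for the first term on the right side of Theorem~\ref{thm:online}.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
From the example $(x_t,y_t)$, form $u_t:=x_t$ with probability $W(x_t)$, and $u_t:=\bot$ otherwise, where $\bot$ belongs to no set.
The $u_t$ are i.i.d.\ from a distribution $Q$ with $Q(a)=\E[W(x)a(x)]$.

Run one copy of the game over $\A_s$ for each label $s$ and each $\eta$ in the grid $\{2^{-i}:1\le i\le\lceil\log_2T\rceil\}$.
At the start of round $t$, draw $T$ independent leaders for the copy $(s,\eta)$.
Let $\hat p_t^{s,\eta}$ be the average of their indicator functions, and let $p_t^{s,\eta}$ be its mean over the noise.
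Define
\[
\pi_t^s:=\sum_\eta\eta\,\hat p_t^{s,\eta},
\qquad
\phi_t^s:=\frac{\pi_t^s}{\pi_t^++\pi_t^-},
\]
with $\phi_t^s:=1/2$ where the denominator vanishes.
Then read the next example, set $z_t^s:=sy_t\,\phi_t^{-s}(u_t)$, and give the copy $(s,\eta)$ the gain $(z_t^s-2\eta)/3$.
After $T$ rounds, return
\[
W^s:=W\cdot\frac1T\sum_{t=1}^T\phi_t^s.
\]
This takes $O(T^2\ell)$ oracle calls, and $W^s(x)$ can be computed from $W(x)$ and the stored leaders.
The voting rule ensures that, in every round,
\begin{equation}
\sum_sz_t^s\,\pi_t^s(u_t)=0.
\label{eq:balance}
\end{equation}

Given the earlier rounds and $u_t$, the variable $T\hat p_t^{s,\eta}(u_t)$ is binomial.
By~\eqref{eq:martingale}, it is likely that
\[
|\hat p_t^{s,\eta}(u_t)-p_t^{s,\eta}(u_t)|\le\eta\,p_t^{s,\eta}(u_t)+\frac{CL}{\eta T}
\]
for all $t$ and all copies.
Combining this with Theorem~\ref{thm:online}, applied with $\eta/3$, gives
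\begin{align*}
M_{s,\eta}:=\max_{a\in\A_s}\sum_t(z_t^s-2\eta)a(u_t)
&\le\sum_t(z_t^s-\eta)\,p_t^{s,\eta}(u_t)+\frac{CL\ell^5}{\eta}\\
&\le\sum_tz_t^s\,\hat p_t^{s,\eta}(u_t)+\frac{CL\ell^5}{\eta}.
\end{align*}
Multiply by $\eta$ and sum over the $O(\ell)$ copies.
By~\eqref{eq:balance}, $\sum_{s,\eta}\eta M_{s,\eta}\le CL\ell^6$.
Every $M_{s,\eta}$ is nonnegative because $\emptyset\in\A_s$, so each is at most $CL\ell^6/\eta$.
Together with Lemma~\ref{lem:cover}, this shows that every $a\in\A_s$ satisfies
\[
\sum_tz_t^sa(u_t)\le4\eta TQ(a)+CL\ell^6/\eta.
\]

It remains to pass to expectations.
The functions $\phi_t^s$ are fixed before the $t$-th example is read, so
\[
\sum_t\E_t[z_t^sa(u_t)]=T\,\E[sy\,W^{-s}(x)a(x)]
\qquad\text{and}\qquad
\E_t[(z_t^sa(u_t))^2]\le Q(a).
\]
Apply~\eqref{eq:martingale} to $z_t^sc(u_t)$, with a union bound over the copies and over all $c$ in the cover of $\A_s$.
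By Lemma~\ref{lem:cover}, replacing $a$ by $\bar a$ changes the observed sum, the sum of conditional means, and $TQ(a)$ by at most $CL$ each.
Hence it is likely that, for both $s$, all $a\in\A_s$, and all $\eta$ in the grid,
\[
\E[sy\,W^{-s}(x)a(x)]\le5\eta\,\E[W(x)a(x)]+\frac{CL\ell^6}{\eta T}.
\]
For an arbitrary $\eta'\in[5/T,1]$, use the grid point in $(\eta'/10,\eta'/5]$.
For $\eta'<5/T$, the required bound is trivial because $\rho/\eta'\ge1$.
This proves $W^{-s}\preceq_{-s}(W,\rho)$.
\end{proof}

\section{Separate oracles under group-realizability}
\label{sec:realizable}

A pair oracle optimizes a signed objective over both classes, which can be hard even when each class is easy on its own \citep{okoroafor2026a}.
Under group-realizability, much weaker oracles suffice.
Following \citet{ardeshir2026}, assume that $y=c^*(x)$ for a function $c^*$ that agrees, on each group, with some hypothesis in $\Hc$.
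A \emph{consistency oracle} returns a hypothesis that fits a given labeled sample whenever one exists.
A \emph{coverage oracle} returns a group containing as many points as possible from a given list, counted with multiplicity.

\begin{theorem}
\label{thm:list}
There is an algorithm that takes $d$, $\delta$, and $n$ i.i.d.\ examples, makes $O(n)$ calls to a consistency oracle and a coverage oracle, and returns a decision list $f$ of rules ``if $x\in g$, predict $h(x)$''.
Under group-realizability, with probability at least $1-\delta$,
\[
\err(f\mid g)\le\frac{CL\log^3n}{nP(g)}
\qquad\text{for all $g\in\G$ with $P(g)>0$}.
\]
\end{theorem}

Apart from the factor $\log^3n$, this is the bound $O(L/(nP(g)))$ that \citet{ardeshir2026} prove for their NP-hard ERM.
For an example, let $\Hc$ be the half-spaces over rational inputs, and let $\G$ consist of all unions of at most $k$ cells of a given partition.
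The two oracles are then linear programming and sorting, so the learner runs in polynomial time, although an input may belong to exponentially many groups.

\paragraph{Algorithm.}
Let $R:=\lfloor\log_4n\rfloor+2$, and divide the sample into batches $S_0,\dots,S_R$ of size $m:=\lfloor n/(R+1)\rfloor$.
Set $\rho:=CL/m$ and $\tau_j:=36j^2\rho$.
Start with a constant classifier, and do the following in rounds $j=1,\dots,R$.
\begin{enumerate}
\item List the points of $S_j$ that the current classifier gets wrong.
\item While some group $g$ contains at least $\tau_jm$ listed points, find $\hat h_g\in\Hc$ consistent with the examples of $S_0$ in $g$, prepend the rule $(g,\hat h_g)$, and delete the listed points in $g$.
\item If no rule was added in this round, return the current classifier.
\end{enumerate}
If all $R$ rounds add rules, return the final classifier.

This is a batched form of Prepend.
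One round may add many rules and overfit its batch badly on some groups.
The point of the proof is that the number of rules needed to repair the damage decreases geometrically from round to round.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Each added rule deletes a listed point, so there are $O(n)$ oracle calls.
Let $P_j$ be the empirical distribution of the points in $S_j$.
Let $E_j\subseteq\X$ be the set on which the classifier disagrees with $c^*$ at the start of round $j$; it is independent of $S_j$.
With probability at least $1-\delta$, the following two statements hold.
\begin{enumerate}
\item[(a)] For every $g$, every hypothesis $h$ consistent with the examples of $S_0$ in $g$ has $P(g\cap\{h\ne c^*\})\le\rho$.
\item[(b)] In every round $j$, for every union $U$ of $k\ge0$ groups and every union $U'$ of $k'\ge1$ groups, the set $F=(E_j\cap U')\setminus U$ has $|\sqrt{P(F)}-\sqrt{P_j(F)}|\le\sqrt{(k+k')\rho}$.
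\end{enumerate}
Both follow from Lemma~\ref{lem:vc}.
For (a), the relevant family has at most $(2m+1)^d$ traces on $2m$ points, and we allow failure probability $\delta/(R+1)$.
For (b), we condition on the earlier batches.
The family for $(j,k,k')$ then has at most $(2m+1)^{d(k+k')}$ traces, and we allow failure probability $4^{-(k+k')}\delta/(R+1)$.

Let $k_j$ be the number of rules added in round $j$, and let $U_j$ be the union of their groups.
Suppose $j\ge2$ and $k_j\ge1$.
Each rule deletes at least $\tau_jm$ points, so (b) gives
\[
\sqrt{k_j\tau_j}\le\sqrt{P_j(E_j\cap U_j)}\le\sqrt{P(E_j\cap U_j)}+\sqrt{k_j\rho}.
\]
At the start of round $j$, every point of $U_{j-1}$ is classified by a rule from round $j-1$, and the predictions elsewhere are as they were before that round.
With $F:=(E_{j-1}\cap U_j)\setminus U_{j-1}$, statement (a) therefore gives
\[
\sqrt{P(E_j\cap U_j)}\le\sqrt{P(F)}+\sqrt{k_{j-1}\rho}.
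\]
When round $j-1$ ended, each group contained fewer than $\tau_{j-1}m$ listed points, so $P_{j-1}(F)\le k_j\tau_{j-1}$.
Statement (b) for round $j-1$ gives
\[
\sqrt{P(F)}\le\sqrt{k_j\tau_{j-1}}+\sqrt{k_j\rho}+\sqrt{k_{j-1}\rho}.
\]
Combine the three displays and use $\sqrt{\tau_j}-\sqrt{\tau_{j-1}}=6\sqrt\rho$.
The result is $6\sqrt{k_j}\le2\sqrt{k_j}+2\sqrt{k_{j-1}}$, that is, $k_j\le k_{j-1}/4$.

Since $k_1\le n<4^{R-1}$, some round $j\le R$ adds no rule.
In that round, $P_j(E_j\cap g)<\tau_j$ for every $g$.
By (b) with $k=0$ and $k'=1$,
\[
P(E_j\cap g)\le(6j+1)^2\rho=O(L\log^3n/n).\qedhere
\]
\end{proof}

\section{Discussion and future directions}

For binary classification with VC classes, restricting a multi-group learner to an optimization oracle does not prevent it from adapting to small groups or to low noise.
The proof of Theorem~\ref{thm:main} uses only that $|y|\le1$.
It therefore applies to any $[0,1]$-valued loss on two actions, with $y$ replaced by the loss of $-1$ minus the loss of $+1$.
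The alternation in Section~\ref{sec:sample} does rely on having two actions, and we do not know how to extend it to more.

Our bounds carry extra logarithmic factors, so it remains open whether the single logarithm in the sample complexity of \citet{ardeshir2026} can be matched exactly with an oracle.
It would also be interesting to obtain~\eqref{eq:main} with a deterministic classifier, and to determine when an oracle-efficient learner can avoid the dependence on $d_\G$ under group-realizability, as inefficient learners can \citep{bergam2026}.

\begin{thebibliography}{99}
\small

\bibitem[Ardeshir et~al.(2026)]{ardeshir2026}
N.~Ardeshir, S.~Deng, D.~Hsu, and J.~Liu.
Group-realizable multi-group learning by minimizing empirical risk.
In \emph{ALT}, 2026. arXiv:2601.16922.

\bibitem[Bergam et~al.(2026)]{bergam2026}
N.~Bergam, S.~Deng, and D.~Hsu.
The price of multi-group transductive learning.
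arXiv:2606.04423, 2026.

\bibitem[Blum and Lykouris(2020)]{blum2020}
A.~Blum and T.~Lykouris.
Advancing subgroup fairness via sleeping experts.
In \emph{ITCS}, 2020.

\bibitem[Boucheron et~al.(2005)]{boucheron2005}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: a survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Buzaglo et~al.(2026)]{buzaglo2026}
Buzaglo et~al.
Expected-regret bound for Gaussian follow-the-perturbed-leader with i.i.d.\ inputs, 2026.
As described in Sections 1.2 and 2 of arXiv:2610.15916.

\bibitem[Deng et~al.(2024)]{deng2024}
S.~Deng, D.~Hsu, and J.~Liu.
Group-wise oracle-efficient algorithms for online multi-group learning.
In \emph{NeurIPS}, 2024.

\bibitem[Devroye and Lugosi(1995)]{devroye1995}
L.~Devroye and G.~Lugosi.
Lower bounds in pattern recognition and learning.
\emph{Pattern Recognition}, 28(7):1011--1018, 1995.

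\bibitem[Freund et~al.(1997)]{freund1997}
Y.~Freund, R.~Schapire, Y.~Singer, and M.~Warmuth.
Using and combining predictors that specialize.
In \emph{STOC}, 1997.

\bibitem[Gaillard et~al.(2014)]{gaillard2014}
P.~Gaillard, G.~Stoltz, and T.~van Erven.
A second-order bound with excess losses.
In \emph{COLT}, 2014.

\bibitem[Globus-Harris et~al.(2022)]{globus2022}
I.~Globus-Harris, M.~Kearns, and A.~Roth.
An algorithmic framework for bias bounties.
In \emph{FAccT}, 2022.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Koolen and van Erven(2015)]{koolen2015}
W.~Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{COLT}, 2015.

\bibitem[Littlestone and Warmuth(1986)]{littlestone1986}
N.~Littlestone and M.~Warmuth.
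Relating data compression and learnability.
Manuscript, 1986.

\bibitem[Massart and N\'ed\'elec(2006)]{massart2006}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
\emph{Annals of Statistics}, 34(5):2326--2366, 2006.

\bibitem[Okoroafor(2026a)]{okoroafor2026a}
P.~Okoroafor.
Sample-optimal multi-group learning with an ERM oracle.
arXiv:2610.15916, 2026.

\bibitem[Okoroafor(2026b)]{okoroafor2026b}
P.~Okoroafor.
The sample complexity of multicalibration with an ERM oracle.
arXiv:2610.14363, 2026.

\bibitem[Rothblum and Yona(2021)]{rothblum2021}
G.~Rothblum and G.~Yona.
Multi-group agnostic PAC learnability.
In \emph{ICML}, 2021.

\bibitem[Sun et~al.(2026)]{sun2026}
H.~Sun, E.~Chzhen, L.~Ganassali, and G.~Stoltz.
A general condition for fast rates in multi-group learning.
arXiv:2610.26198, 2026.

\bibitem[Tosh and Hsu(2022)]{tosh2022}
C.~Tosh and D.~Hsu.
Simple and near-optimal algorithms for hidden stratification and multi-group learning.
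In \emph{ICML}, 2022.

\bibitem[Wiener et~al.(2015)]{wiener2015}
Y.~Wiener, S.~Hanneke, and R.~El-Yaniv.
A compression technique for analyzing disagreement-based active learning.
\emph{Journal of Machine Learning Research}, 16:713--745, 2015.

\end{thebibliography}

\end{document}
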